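# Approximate Revenue Maximization for Diffusion Auctions via Invitation Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who knows only $\rho$ buyers in a social network must rely on invitations to reach the others. For one item and i.i.d. uniform valuations, Huang, Hao, Fan, Guo and Li gave a truthful diffusion auction that earns a $1-1/\kappa$ fraction of Myerson's revenue on the whole network. Here $\kappa=(\rho-1)\underline k+1\ge\rho$, and $\underline k$ is a known lower bound on the sizes of the seller's sub-markets. Under the same assumptions, we give a deterministic truthful auction with ratio $1-O(\kappa^{-13/11})$ on networks of every size and structure. The exponent is close to the best possible: no truthful, individually rational mechanism that is not told the network size guarantees more than $1-\Omega(\kappa^{-14/11})$. For i.i.d. regular valuations with finite mean we obtain $1-O(\kappa^{-2/11})$, while for exponential valuations no such mechanism guarantees more than $1-\Omega(\kappa^{-3/11})$. These bounds are asymptotic in $\kappa$. For uniform valuations, a simpler auction beats $1-1/\rho$ at every $\rho\ge2$.

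## 1 Introduction

Competition raises auction revenue, but a buyer has no natural reason to invite her competitors. Diffusion auctions make invitation a dominant strategy. We ask how much revenue this costs a seller who knows neither the size nor the shape of the network, compared with a seller who can contact every buyer directly.

The closest work is by Huang, Hao, Fan, Guo and Li [1]. Suppose that valuations are i.i.d. uniform, that the seller has $\rho$ neighbours, and that every sub-market is known to have at least $\underline k$ buyers. Their mechanism APX-R earns at least a $1-1/\kappa$ fraction of the optimal revenue from all buyers, where
$$\kappa=(\rho-1)\underline k+1 .$$
The choice $\underline k=1$ is always valid and gives $1-1/\rho$. We show that the smallest achievable loss is polynomially smaller than $1/\kappa$. It lies between $\Omega(\kappa^{-14/11})$ and $O(\kappa^{-13/11})$.

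### 1.1 Reserve Price in Auctions

For a fixed set of i.i.d. regular buyers, a second-price auction with a reserve is optimal [2], and one additional buyer is worth at least as much as the reserve [3]. APX-R combines a reserve with recruitment. We keep a reserve on bids and add a requirement on how many buyers a winner must bring in.

### 1.2 Diffusion Auctions

Li, Hao, Zhao and Zhou [4] introduced the model and the information diffusion mechanism, on which APX-R is built. We use their critical nodes and critical sequences. Incentive compatibility was characterized in [5]. We establish it through the invitation-promoted monotonicity of Guo et al. [6].

### 1.3 Revenue Maximization Problems in Diffusion Auctions

Zhang, Zheng and Zhao [7] showed that no mechanism is optimal on all networks. Their $k$-PWM is optimal when there are exactly $k$ buyers, so the difficulty comes from the unknown size. Their CWM has worst-case ratio $1/2$ for uniform valuations, and they also propose variants with position-dependent reserves. Other work treats referral auctions [8] and fixed prices on trees [9]. The recent probabilistic mechanism of [10] needs no prior, but its revenue is at most $1/2$ for valuations in $[0,1]$. We know of no earlier mechanism with worst-case loss $o(1/\rho)$.

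### 1.4 Our Method

A buyer who could win by withholding invitations must be left at least as well off when she invites. Along a long chain of buyers these entitlements add up, and they cause the $1/\kappa$ loss of APX-R.

We give each buyer a *quota*, a market size that must be reached before she is considered. The quotas satisfy two conditions. In any network few buyers miss their quota. Along any chain few buyers can cut off the rest of the chain and still meet it. A fallback step ensures that the quotas never leave the item unsold.

Several ideas come from earlier work. A size requirement common to all buyers appears in $k$-PWM, and our leading buyers are the potential winners of CWM [7]. Our quotas use a product of subtree-size terms, in the spirit of root-finding scores [11, 12]. Their analysis uses a Kraft-type inequality, with exponents patterned on Arıkan's guessing inequality [13]. The impossibility results use Markov branching trees [14] and Fano's inequality [15].

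| Mechanism | I.i.d. valuations | Worst-case ratio |
|---|---|---|
| APX-R [1] | uniform | $1-\Theta(1/\kappa)$ |
| CWM [7] | uniform | at most $1-1/(2\kappa)$ (Section 3.2) |
| **APX-Q** (Theorem 1) | uniform | at least $1-O(\kappa^{-13/11})$ |
| Any truthful mechanism (Theorem 2) | uniform | at most $1-\Omega(\kappa^{-14/11})$ |
| **Quota rule** (Theorem 3) | regular, finite mean | at least $1-O(\kappa^{-2/11})$ |
| Any truthful mechanism (Theorem 4) | exponential | at most $1-\Omega(\kappa^{-3/11})$ |

*Table 1: Revenue comparisons. All mechanisms are individually rational and are not told the network size.*

## 2 Problem Formulation

A seller $s$ has one item. The network is a finite directed graph on $N\cup\{s\}$ in which all $n=|N|$ buyers are reachable from $s$. An undirected edge counts as two arcs. The seller's neighbours form a set $e_s$ of size $\rho$.

Buyer $j$ has a valuation $v_j$ and a neighbour set $e_j$. She reports a bid and invites a subset of $e_j$. The *diffusion graph* consists of $s$, the buyers reached through invitations, and those invitations. Buyers have distinct integer identifiers, which break all ties. The word "outbids" refers to the resulting strict order.

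Valuations are i.i.d. from a known distribution $F$ with finite mean and positive density on $[0,\bar v]$ or $[0,\infty)$. We assume that $F$ is *regular*, meaning that $\psi(v)=v-(1-F(v))/F'(v)$ is nondecreasing. In Sections 3.2–6, $F$ is uniform and scaled to $[0,1]$, so $\psi(v)=2v-1$.

### 2.1 Seller's Problem

A mechanism maps the diffusion graph and its bids to allocations $\pi_j$ and payments. It may depend on $F$, $\rho$ and $\underline k$, but like APX-R it is not told $n$.

A mechanism is *dominant-strategy incentive compatible* (DSIC) if bidding $v_j$ and inviting all of $e_j$ maximizes $j$'s utility, whatever the others report. It is *individually rational* (IR) if bidding $v_j$ never gives negative utility. It is *weakly budget balanced* (WBB) if revenue is never negative. For randomized mechanisms, utilities are averaged over the mechanism's coins.

**Definition 1** ([6]). A deterministic allocation rule is *invitation-promoted monotone*, or simply *monotone*, if a winner still wins after weakly raising her bid and weakly enlarging her invitation set.

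**Lemma 1** ([6]). *A monotone rule is DSIC, IR and WBB if the winner pays her critical bid and the others pay nothing.*

*Proof.* Let $p(e)\ge0$ be the infimum of $j$'s winning bids when she invites $e$. Given $e$, truthful bidding is optimal and yields $(v_j-p(e))^+$. Monotonicity makes $p(e)$ smallest at $e=e_j$. ∎

All our mechanisms use these payments. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Theoretical Benchmark

### 3.1 Theoretical Upper-Bound

Let $h$ denote the highest bidder. As in [1], the benchmark is Myerson's revenue from all buyers, $\mathrm{OPT}(n)=\mathbb E[\psi(v_h)^+]$. For uniform valuations,
$$\mathrm{OPT}(n)=1-\frac{2-2^{-n}}{n+1}\ge\frac14. \tag{1}$$

Fix a network $G$ and a DSIC and IR mechanism. Let $\bar\pi_j(x)$ and $u_j(x)$ be $j$'s winning probability and expected utility given $v_j=x$. By [2], $\bar\pi_j$ is nondecreasing, $u_j(x)=u_j(0)+\int_0^x\bar\pi_j$, and
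$$\mathrm{Loss}(G):=\mathrm{OPT}(n)-\mathrm{Rev}(G)=\sum_j u_j(0)+\mathbb E\Big[\psi(v_h)^+-\sum_j\pi_j\psi(v_j)\Big]. \tag{2}$$
Each $u_j(0)$ is nonnegative, and so is the expression in brackets.

### 3.2 The Baseline

Let $A_j$ be the set of buyers reachable from $s$ without visiting $j$. Put $o_j=|A_j|$ and $d_j=N\setminus A_j$, so that $j\in d_j$. The sets $d_j$ are the subtrees of the dominator tree, so any two are nested or disjoint. The maximal ones are the *sub-markets* of [1].

**Definition 2.** A network is *$\kappa$-thick* if $o_j\ge\kappa-1$ for every buyer $j$.

There are at least $\rho$ sub-markets, and each $d_j$ lies in one of them. Every network covered by [1] is therefore $\kappa$-thick for $\kappa=(\rho-1)\underline k+1$. In particular, every network is $\rho$-thick.

The loss of order $1/\kappa$ is inherent in the earlier mechanisms. Attach to the seller $\rho-1\ge1$ paths of $\underline k$ buyers and one path whose length tends to infinity. With probability tending to one, APX-R and CWM both earn the larger of their reserve $r$ and the highest valuation on the short paths. Its expectation is $1-(1-r^\kappa)/\kappa$. Their reserves are $(\underline k+1)^{-1/\underline k}$ and $1/2$, so both lose at least $1/(2\kappa)$ in the limit.

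## 4 Approximation Mechanism

### 4.1 Data Structure

The following notions apply to any diffusion graph. We name the graph, as in $o_j(G)$, when there is ambiguity.

Buyer $z$ is *critical* for $j$ if $j\in d_z$. The buyers critical for $j$ form her *diffusion critical sequence* (DCS) $z_1,\dots,z_L=j$, ordered so that $d_{z_1}\supsetneq\dots\supsetneq d_{z_L}$. We use two facts.

- **(D1)** The DCS of $j$, and the sets $A_z$ for $z$ on it, do not depend on $j$'s invitations. Indeed, neither a simple path to $j$ nor a path from $s$ avoiding $z$ uses an arc leaving $j$.
- **(D2)** A simple path from $s$ to a member of $d_z$ stays in $d_z$ from $z$ onwards. Otherwise it could be rerouted to avoid $z$.

For $0<a<1$, set
$$\beta=\frac1{1+a},\qquad q=2\beta,\qquad I(a)=\int_0^\infty\big[(1+y^{-q})^a-1\big]\,dy .$$
Appendix A shows that $I$ is continuous and $I(2/9)<1$. We fix a constant $a\in(2/9,1)$ with $I(a)<1$. Then
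$$\beta<9/11,\qquad q>1,\qquad qa<1,\qquad a\beta=1-\beta .$$

**Definition 3.** Let $z_1,\dots,z_L=j$ be the DCS of $j$, and put $x_0=0$ and $x_l=o_{z_l}$. For an integer $m>o_j$, the *score* of $j$ at market size $m$ is
$$\sigma_j(m)=\big(1+(m-1-x_L)^q\big)\prod_{l=1}^{L}\Big(1+\Big(\frac{x_l-x_{l-1}}{m-x_l}\Big)^q\Big).$$
Her *quota* $\theta_j$ is the least integer $m>o_j$ with $\sigma_j(m)\ge m^\beta$, which exists because $q>\beta$. She is *qualified* if the diffusion graph has at least $\theta_j$ buyers.

**Definition 4.** For $l<L$, buyer $z_l$ is a *claimant* of $j$ if $\theta_{z_l}\le o_{z_{l+1}}$. Let $C(j)$ be the set of claimants of $j$.

Thus a claimant meets her quota even without the group $d_{z_{l+1}}$ that contains $j$. By (D1), neither $\theta_j$ nor $C(j)$ depends on $j$'s report.

### 4.2 Mechanism APX-Q

Given a reserve $r$, call $j$ *leading* if she bids at least $r$ and outbids every member of $A_j$.

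> **Quota rule $Q_r$.** The candidates are the members of $C(h)$ in DCS order, followed by $h$ if she is qualified. Select the first leading candidate. If there is none, select nobody.

This rule can leave the item unsold, so the mechanism first secures a fallback buyer. Put
$$\gamma=\kappa^{-8/\kappa},$$
and call a buyer *serious* if she bids at least $\gamma$.

List the buyers by repeatedly appending the smallest unlisted identifier invited by $s$ or by a listed buyer. The list up to and including $j$ does not depend on $j$'s report. Write $G-j$ for the diffusion graph after deleting $j$, whose buyers are $A_j$. Write $G^j$ for the diffusion graph after deleting only $j$'s invitations.

> **Mechanism APX-Q.**
> 1. Let $f$ be the first serious buyer on the list. If there is none, do not sell.
> 2. Run $Q_\gamma$ on $G-f$. If it selects nobody, $f$ wins. Otherwise let $g$ be the selected buyer.
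> 3. Run $Q_\gamma$ on $G^g$. If it selects a member of $d_f(G)$, that buyer wins. Otherwise $g$ wins.
>
> The winner pays her critical bid.

Each run computes quotas in its own graph. Quotas are compared only with numbers up to $n$, so polynomially many real operations suffice. Whenever a serious buyer exists, a serious buyer wins.

### 4.3 Basic Properties

**Lemma 2.** *The rule $Q_r$ is monotone.*

*Proof.* Buyer $j$ is selected exactly when

1. $j$ is leading;
2. no member of $C(j)$ is leading;
3. either $j=h$ and $j$ is qualified, or $j\in C(h)$.

Suppose these hold in a graph $G'$ with $n'$ buyers. Let $j$ weakly raise her bid and enlarge her invitations, producing $G\supseteq G'$. Conditions 1 and 2 persist by (D1). Condition 3 in $G'$ gives $\theta_j\le n'$, so $j$ is qualified in $G$. We are done if she is the highest bidder of $G$.

Otherwise the highest bidder $h$ of $G$ lies in $d_j\setminus\{j\}$, because $j$ is leading. Let $c$ follow $j$ on the DCS of $h$ in $G$. We must show that $\theta_j\le o_c(G)$.

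*Case 1: $c$ is not in $G'$.* All buyers of $G'$ lie in $A_c(G)$, so $o_c(G)\ge n'\ge\theta_j$.

*Case 2: $c$ is in $G'$.* Since $j\notin d_c(G)$, (D2) shows that $h$ is in $G'$, where she is also the highest bidder. Hence $j$ is a claimant of $h$ in $G'$. Let $c'$ follow $j$ on the DCS of $h$ in $G'$. Every path of $G'$ is a path of $G$, so $c$ also lies on this DCS after $j$. Therefore $\theta_j\le o_{c'}(G')\le o_c(G')\le o_c(G)$. ∎

Now consider step 3, and let $w\in d_f(G)$. By (D2), $G^g$ contains a path to $w$ made of buyers listed before $f$, none of them serious, followed by members of $d_f(G)$. It also contains a path to $g$ that avoids $d_f(G)$. This gives two more facts.

- **(D3)** Every serious buyer critical for $w$ in $G^g$ belongs to $d_f(G)$.
- **(D4)** If $w$ is leading in $G^g$, then she outbids $g$.

**Proposition 1.** *APX-Q is DSIC, IR and WBB on every network, whether or not it is $\kappa$-thick.*

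*Proof.* By Lemma 1 it suffices to prove monotonicity. Let $j$ win in $G'$ with bid $b'$. Let her bid $b\ge b'$ and enlarge her invitations, producing $G$. She is serious under both reports, so $f$ is unchanged. By (D1), whether $j\in d_f$ is also unchanged.

*Case 1: $j\in d_f$.* Step 2 does not see her report. If it selects nobody, then $j=f$ wins again. Otherwise $g$ is unchanged, and Lemma 2 shows that $j$ is again selected in step 3.

*Case 2: $j\in A_f$.* She won as $g$, and by Lemma 2 she is again selected in step 2. Step 3 uses the same graph $G^j$ under both reports. Suppose that with bid $b$ it selects some $w\in d_f(G)$.

By (D4), $w$ outbids $j$. Lowering $j$'s bid to $b'$ therefore preserves the highest bidder and the candidates, and $w$ remains leading. So with bid $b'$ the rule selects $w$ or an earlier candidate. By (D3), that buyer is outside $A_f(G)\supseteq A_f(G')$. She thus belongs to $d_f(G')$ and wins in $G'$, a contradiction. ∎

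## 5 Approximate Revenue Maximization

We prove the two properties of the quotas, and then bound the probability that the highest bidder loses.

### 5.1 Few Buyers Are Unqualified

**Lemma 3.** *A diffusion graph with $n$ buyers has at most $n^\beta$ unqualified buyers.*

*Proof.* Partition $N$ into its sub-markets. Recursively, partition each $d_z$ into $\{z\}$ and the groups $d_c$ of its children in the dominator tree. Give $N$ weight one. When a set of size $K$ is split into parts of sizes $k_1,k_2,\dots$, pass to part $i$ the fraction
$$\frac{k_i^q}{k_i^q+(K-k_i)^q}\le\frac{k_i^q}{\sum_t k_t^q}$$
of its weight. The inequality holds because $q\ge1$, and it shows that total weight never increases.

The singleton $\{j\}$ receives exactly $1/\sigma_j(n)$. Hence $\sum_j1/\sigma_j(n)\le1$. Every unqualified buyer has $\sigma_j(n)<n^\beta$, which gives the bound. ∎

### 5.2 Few Buyers Are Claimants

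**Lemma 4.** *In any diffusion graph, for every buyer $j$ and every $M\ge1$,*
$$|\{z\in C(j):o_z\le M\}|=O(M^\beta)\qquad\text{and}\qquad\sum_{z\in C(j),\ o_z\ge M}\frac1{o_z}=O(M^{\beta-1}).$$

*Proof.* Use the notation of Definition 3. Let $\Lambda=\{l:z_l\in C(j)\}$. For $l\in\Lambda$ put $m_l=\theta_{z_l}$, so that $x_l<m_l\le x_{l+1}$.

For $0\le i\le L$, define a measure $\mu_i$ on $(0,\infty)$. For each $l\in\Lambda$ with $l\ge i$, it has an atom at $m_l-x_i$ of mass
$$\Big[\big(1+(m_l-1-x_l)^q\big)\prod_{t=i+1}^{l}\Big(1+\Big(\frac{x_t-x_{t-1}}{m_l-x_t}\Big)^q\Big)\Big]^a .$$
Let $D=1/(1-I(a))$. We prove by downward induction on $i$ that
$$\mu_i((0,y])\le Dy\qquad\text{for all }y>0. \tag{3}$$

The measure $\mu_L$ is zero. For $i<L$, put $w=x_{i+1}-x_i$ and $\phi(y)=(1+(w/y)^q)^a$. We obtain $\mu_i$ by multiplying $\mu_{i+1}$ by $\phi$, shifting it right by $w$, and adding one atom if $i\in\Lambda$. That atom lies at $y_0=m_i-x_i\in[1,w]$ and has mass
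$$(1+(y_0-1)^q)^a\le y_0^{qa}\le y_0 .$$
This proves (3) for $y\le w$. For $y>w$, the induction hypothesis and the fact that $\phi$ is nonincreasing give
$$\mu_i((0,y])\le w+D\int_0^{y-w}\phi\le w+D\big(y-w+I(a)w\big)=Dy .$$

The atom of $\mu_0$ at $m_l$ has mass $\sigma_{z_l}(m_l)^a\ge m_l^{1-\beta}$. By (3), at most $2DM^\beta$ of the $m_l$ lie in $(M/2,M]$. Summing over $M,M/2,\dots$ shows that $O(M^\beta)$ of them are at most $M$. Among the claimants with $x_l\le M$, all but the last satisfy $m_l\le x_{l+1}\le M$. This proves the first bound. The second follows by summing over dyadic ranges of $o_z$. ∎

### 5.3 Probability of Misallocation

We use a standard fact about random orders. Let $\emptyset=X_0\subset X_1\subset\dots\subset X_t$ be sets of buyers with i.i.d. continuous valuations, and let $y_i\in X_i\setminus X_{i-1}$. Then
$$\Pr[y_i\text{ is the highest in }X_i\text{ for all }i]=\prod_{i=1}^t\frac1{|X_i|}. \tag{4}$$

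**Lemma 5.** *On a $\kappa$-thick network with $\kappa\ge6$ and truthful reports, the highest bidder wins APX-Q with probability $1-O(\kappa^{\beta-1}\log\kappa)$.*

*Proof.* Let $P_i\subseteq A_i$ be the set of buyers listed before $i$. Call $i$ *early* if $|P_i|<\kappa/4$. Except with probability at most $\gamma^{\kappa/4}=\kappa^{-2}$, the buyer $f$ exists and is early.

Given $f=i$, the valuations in $B_i=N\setminus(P_i\cup\{i\})$ remain i.i.d. uniform. If $i$ is early, then $B_i$ contains at least half of every set of at least $\kappa-1$ buyers.

**The first run.** Condition on $f=i$ for an early $i$. We bound the probability that step 2 does not select the highest bidder of $A_i$.

The set $S=A_i\cap B_i$ has at least $o_i/2\ge\kappa/4$ members, so it contains a serious buyer except with probability $\kappa^{-2}$. When it does, its highest bidder $k$ is the highest in $A_i$. The run then selects $k$ unless, in $G-i$, she is unqualified or has a leading claimant $z$.

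The highest bidder of $S$ is uniformly distributed on $S$. By Lemma 3, she is unqualified with probability at most $o_i^\beta/|S|=O(\kappa^{\beta-1})$.

A leading claimant is serious, so she lies in $S$. Fix $k$ and a claimant $z\in S$ of $k$ in $G-i$. The probability that $k$ is the highest in $S$ and $z$ is leading is at most $(1-\gamma)/(|S|-1)$. If $o_z(G-i)\ge\kappa$, it is also at most $2/(o_z(G-i)|S|)$, by (4). Use the first bound when $o_z(G-i)<\kappa$ and the second otherwise. By Lemma 4 and $1-\gamma\le8\ln\kappa/\kappa$, the sum over $k$ and $z$ is
$$O\big(\kappa^\beta(1-\gamma)+\kappa^{\beta-1}\big)=O(\kappa^{\beta-1}\log\kappa).$$

**The second run.** Suppose now that $f$ is early and that $g$ is the highest bidder of $A_f$. If $h\in A_f$, then $h=g$ wins, by (D4). Otherwise $h\in d_f$, and she is present and leading in $G^g$. She wins unless one of the following occurs:

- **(E1)** $h$ is unqualified in $G^g$;
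- **(E2)** some claimant $z$ of $h$ in $G^g$ is leading in $G^g$.

In (E2), we have $z\in d_f$ by (D3). Moreover, $z$ outbids all of $A_z=A_z(G)$. Indeed, by (D4) she outbids $g$, and hence all of $A_f$. For $y\in A_z\cap d_f$, take a simple path to $y$ avoiding $z$, and replace its part before $f$ by a path through $P_f$. By (D2), this shows that $y\in A_z(G^g)$, so $z$ outbids $y$ too.

Write $C^j(k)$ for the claimants of $k$ in $G^j$. Since $o_z(G^j)\le o_z$, Lemma 4 gives
$$|\{z\in C^j(k):o_z\le M\}|=O(M^\beta). \tag{5}$$
All $o_z$ are at least $\kappa-1$, so (5) implies $\sum_{z\in C^j(k)}1/o_z=O(\kappa^{\beta-1})$. We now take a union bound over the identities $f=i$, $g=j\in A_i$ and $h=k\in d_i$.

*Case 1: (E1) with $k\ne i$, or (E2) with $z\ne i$.* Condition on $f=i$. For (E1), (4) bounds the probability of each pair $(j,k)$ by $4/(o_in)$. By Lemma 3, the sum is at most $4n^{\beta-1}$.

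For (E2), $k$ outbids $z$, so $k\in d_z\setminus\{z\}$. Apply (4) to
$$A_i\cap B_i\ \subset\ (A_z\cup\{z\})\cap B_i\ \subset\ B_i .$$
Each triple $(j,z,k)$ has probability at most $8/(o_io_zn)$, so the sum is $O(\kappa^{\beta-1})$. Averaging over $i$ preserves both bounds.

*Case 2: (E1) with $k=i$, or (E2) with $z=i$.* Here we do not condition on $f$. For a power of two $M$, consider the buyers $i$ with $M/2<o_i\le M$. Only values $\kappa-1\le M<2n$ occur.

The union of their sets $A_i$ has at most $2M$ members. This is clear if $n\le2M$. Otherwise their sets $d_i$ all have more than $n/2$ members and are therefore nested, so the sets $A_i$ are nested too. Thus there are at most $2M$ choices of $j$.

For (E1), each pair $(j,i)$ has probability at most $1/(o_in)$ by (4), and each $j$ admits at most $n^\beta$ choices of $i$. This contributes at most $4n^{\beta-1}$ for each $M$. The total is $O\big(n^{\beta-1}(1+\log(n/\kappa))\big)=O(\kappa^{\beta-1})$.

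For (E2), each triple $(j,i,k)$ has probability at most $1/(o_i^2n)$ by (4). By (5), each pair $(j,k)$ admits $O(M^\beta)$ choices of $i$. This contributes $O(M^{\beta-1})$ for each $M$, and $O(\kappa^{\beta-1})$ in total. ∎

## 6 Approximation Guarantees

### 6.1 Compare with Maximum Possible Revenue

**Theorem 1.** *For i.i.d. uniform valuations, APX-Q with parameter $\kappa$ is deterministic, DSIC, IR and WBB. On every $\kappa$-thick network it earns at least*
$$\big(1-O(\kappa^{-13/11})\big)\,\mathrm{OPT}(n).$$

*Proof.* Proposition 1 gives the incentive and budget properties. By enlarging the constant, we may assume that $\kappa\ge6$ and $\gamma\ge1/2$.

In (2), every $u_j(0)$ is zero. The probability that nobody is serious is $\gamma^n\le\kappa^{-8}$, and the bracket is then at most one. Otherwise a serious buyer wins. The bracket is then at most $2(1-\gamma)$, and it is zero if $h$ wins. Lemma 5 gives
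$$\mathrm{Loss}(G)\le\kappa^{-8}+2(1-\gamma)\cdot O(\kappa^{\beta-1}\log\kappa)=O(\kappa^{\beta-2}\log^2\kappa).$$
The theorem follows from $\beta<9/11$ and (1). ∎

**Corollary 1.** *For i.i.d. uniform valuations, APX-Q with $\kappa=\rho$ has ratio $1-O(\rho^{-13/11})$ on every network. It needs no information about the network beyond $\rho$.*

### 6.2 Compare with the Best Possible Mechanism

**Theorem 2.** *Let valuations be i.i.d. uniform, let $\rho\ge2$, and let $\kappa=(\rho-1)\underline k+1$ be sufficiently large. Consider any DSIC and IR mechanism that is not told $n$, possibly randomized and possibly paying rewards. On some tree with $\rho$ seller neighbours and smallest sub-market size $\underline k$, it earns at most*
$$\big(1-\Omega(\kappa^{-14/11})\big)\,\mathrm{OPT}(n).$$

The proof rests on a combinatorial lemma, proved in Appendix B. In a *binary tree*, every node has zero or two children, and nodes are named by their left–right addresses. Call such a tree *medium* if it has between $\kappa$ and $2\kappa$ leaves. Let $T|_j$ be $T$ with the proper descendants of $j$ removed. Put $\alpha=0.73>8/11$.

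**Lemma 6.** *Let $\kappa$ be sufficiently large. Assign to every medium tree $T$ a set $X(T)$ of at most $\kappa^\alpha$ leaves. Then some medium tree $T^*$ has a root-to-leaf path containing $\Omega(\kappa^\alpha)$ nodes $j$ such that $T^*|_j$ is medium and $j\notin X(T^*|_j)$.*

*Proof of Theorem 2.* For a medium tree $T$, form $G(T)$ by attaching to the seller the root of $T$ and $\rho-1$ fixed paths of $\underline k$ buyers. Each address has the same identifier in all these networks. Their sizes satisfy $\kappa\le n\le5\kappa$.

In $G(T)$, let $E_j$ be the event that $v_j\in[1-2/n,1-1/n]$ and all other valuations are below $1-3/n$. These events are disjoint. For $n\ge6$ each has probability at least $1/(64n)$.

On $E_j$, the bracket in (2) is at least $2(1-\pi_j)/n$. Hence at most $64n^2\,\mathrm{Loss}(G(T))$ buyers have $\mathbb E[\pi_j\mid E_j]<1/2$. Let $X(T)$ be the leaves of $T$ among them. Every other leaf has expected utility
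$$u_j(0)+\mathbb E[\pi_j(1-v_j)]\ge\frac1{128n^2}=\Omega(\kappa^{-2}).$$

If some $G(T)$ has loss above $\kappa^{\alpha-2}/1600$, we are done. Otherwise $|X(T)|\le\kappa^\alpha$ for all $T$, and Lemma 6 applies. Form $G^*$ from $G(T^*)$ by attaching $\kappa^2$ new leaves to the end of the path given by the lemma.

Each of the $\Omega(\kappa^\alpha)$ buyers $j$ from the lemma can produce $G(T^*|_j)$ by not inviting her children. By DSIC, her expected utility in $G^*$ is $\Omega(\kappa^{-2})$. Welfare is at most one and all utilities are nonnegative, so $\mathrm{Rev}(G^*)\le1-\Omega(\kappa^{\alpha-2})$. By (1), the benchmark for $G^*$ is at least $1-2\kappa^{-2}$. Since $2-\alpha<14/11$, the theorem follows. ∎

### 6.3 Sellers with Few Neighbours

Our constant in Theorem 1 is large, so that theorem improves on [1] only for large $\kappa$. A simpler mechanism, given in Appendix C, improves the bound $1-1/\rho$ at every $\rho\ge2$.

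**Proposition 2.** *For i.i.d. uniform valuations and every $\rho\ge2$, there is a deterministic DSIC, IR and WBB mechanism whose ratio on every network is at least*
$$1-\frac1\rho+\frac{\rho-1}{2^{1+1/\rho}\,\rho(\rho+1)} .$$

## 7 Extensions to Other Regular Distributions

The ratio in [1] is proved for uniform valuations. The quota rule alone gives a guarantee that does not depend on the regular distribution, and it does not need to know $\kappa$. Let $\hat r=\inf\{v:\psi(v)\ge0\}$.

**Theorem 3.** *For i.i.d. regular valuations as in Section 2, the rule $Q_{\hat r}$ with critical payments is DSIC, IR and WBB. On every $\kappa$-thick network it earns at least $(1-O(\kappa^{-2/11}))\,\mathrm{OPT}(n)$.*

*Proof.* Lemmas 1 and 2 give the first claim. For the second, assume $\kappa\ge2$. Let $\mathcal E$ be the event that $h$ is unqualified or that some $z\in C(h)$ outbids all of $A_z$. By (4) and Lemmas 3 and 4,
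$$\Pr[\mathcal E]\le n^{\beta-1}+\frac1n\sum_{k\in N}\sum_{z\in C(k)}\frac1{o_z+1}=O(\kappa^{\beta-1}).$$
The event $\mathcal E$ depends only on the ranking of the buyers, so it is independent of the value $v_h$. Outside $\mathcal E$, buyer $h$ wins whenever $v_h\ge\hat r$. Every winner almost surely has nonnegative virtual value. By (2), the loss is at most $\Pr[\mathcal E]\cdot\mathrm{OPT}(n)$. ∎

In contrast, no mechanism extends the ratio $1-1/\rho$ to all regular distributions.

**Theorem 4.** *In the setting of Theorem 2, but with i.i.d. exponential valuations, every DSIC and IR mechanism has ratio at most $1-\Omega(\kappa^{-3/11})$ on some such tree.*

*Proof.* Scale the mean to one, so that $\psi(v)=v-1$. We use the networks of Theorem 2. Their benchmarks are $O(\log\kappa)$ and $1-\alpha<3/11$, so it suffices to find a loss of $\Omega(\kappa^{\alpha-1}/\log\kappa)$.

In $G(T)$, let $E_j$ be the event that $v_j\in[\ln n+1,\ln n+2]$ and all other valuations are below $\ln n$. These two independent conditions have probabilities at least $1/(5n)$ and $1/e$. On $E_j$, the bracket in (2) is at least $1-\pi_j$. Hence at most $28n\,\mathrm{Loss}(G(T))$ buyers have $\mathbb E[\pi_j\mid E_j]<1/2$. Let $X(T)$ be the leaves of $T$ among them.

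Since $\bar\pi_j$ is nondecreasing, every other leaf has $\bar\pi_j(\ln n+2)\ge1/(2e)$. Therefore $u_j(V)\ge1/6$ for $V=\ln(5\kappa)+3$.

If some $G(T)$ has loss above $\kappa^{\alpha-1}/140$, we are done. Otherwise apply Lemma 6 and form $G^*$ as before. By DSIC, $\Omega(\kappa^\alpha)$ buyers of $G^*$ satisfy
$$u_j(0)+V\bar\pi_j(V)\ge u_j(V)\ge1/6 .$$
By (2),
$$\mathrm{Loss}(G^*)\ge\sum_j\big(u_j(0)+\mathbb E[\pi_j(v_h-v_j)]\big).$$
Each of these buyers has $u_j(0)\ge1/12$ or $\bar\pi_j(V)\ge1/(12V)$. Her valuation lies in $[V,V+1]$ with probability $\Omega(1/\kappa)$. Independently, one of the $\kappa^2$ new leaves exceeds $V+2$ except with probability $e^{-\Omega(\kappa)}$. In either case she contributes $\Omega(1/(\kappa\log\kappa))$ to the sum, which gives the required loss. ∎

## 8 Conclusions and Discussion

For i.i.d. uniform valuations and unknown network size, the least worst-case revenue loss of a DSIC and IR diffusion auction lies between $\Omega(\kappa^{-14/11})$ and $O(\kappa^{-13/11})$. The previous guarantee was $1/\kappa$. For regular valuations, the worst-case relative loss lies between $\Omega(\kappa^{-3/11})$ and $O(\kappa^{-2/11})$.

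The exact exponents remain open, and we have not optimized constants. Our mechanisms meet the same DSIC definition as APX-R, but they pay no rewards, so a buyer who loses in any case is indifferent about inviting. They also rely on genuine identities, since fake invitees could fill a quota. It would be useful to know whether a loss of $o(1/\rho)$ is possible when false identities are allowed.

## Appendix A. The Constant $I(a)$

Integrate by parts and substitute $t=y^{-q}$. With $x=(1-a)/2$, this gives
$$I(a)=a\int_0^\infty t^{-1/q}(1+t)^{a-1}dt=a\,\frac{\Gamma(x)^2}{\Gamma(2x)}=\frac{2a}{x}\prod_{k\ge1}\Big(1-\frac{x^2}{(k+x)^2}\Big),$$
where the last step is Euler's product for $\Gamma$. In particular, $I$ is continuous on $(0,1)$. For $a=2/9$ we have $x=7/18$. Keeping five factors,
$$I(2/9)\le\frac87\cdot\frac{576}{625}\cdot\frac{1800}{1849}\cdot\frac{3672}{3721}\cdot\frac{6192}{6241}\cdot\frac{9360}{9409}<\frac87\cdot0.874<1 .$$

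## Appendix B. Proof of Lemma 6

We grow a random tree along a path, in such a way that the current end of the path is hard to identify from the tree.

**Random marked trees.** Define positive sequences by
$$\sum_{w\ge1}\nu(w)z^w=1-(1-z)^\alpha,\qquad\sum_{m\ge1}U(m)z^{m-1}=(1-z)^{-\alpha}.$$
Here $\nu$ is the Sibuya distribution, and
$$\nu(w)\sim\frac{\alpha\,w^{-1-\alpha}}{\Gamma(1-\alpha)},\qquad U(m)\sim\frac{m^{\alpha-1}}{\Gamma(\alpha)} .$$
For $m\ge2$, comparing coefficients shows that $p_m(w)=\nu(w)U(m-w)/U(m)$ is a distribution on $\{1,\dots,m-1\}$.

Define a law $\mathsf P_m$ on pairs $(T,J)$, where $T$ is a binary tree with $m$ leaves and $J$ is a marked leaf. For $m=1$ there is only one pair. For $m\ge2$, draw $w$ from $p_m$ and choose a side of the root uniformly. Put a sample of $\mathsf P_w$ on that side and erase its mark. Put an independent sample of $\mathsf P_{m-w}$ on the other side and keep its mark.

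**Entropy of the mark.** Let $H_m$ be the conditional entropy of $J$ given $T$, in nats. Bayes' rule at the root gives
$$H_m=\sum_{w=1}^{m-1}p_m(w)\Big[\ln\Big(1+\frac{p_m(m-w)}{p_m(w)}\Big)+H_{m-w}\Big]. \tag{6}$$
Let $m\to\infty$ with $w/m\to x\in(0,1)$, and put $y=x/(1-x)$ and $c=\alpha/\Gamma(1-\alpha)$. Then
$$m^{1+\alpha}p_m(w)\to c\,x^{-1-\alpha}(1-x)^{\alpha-1},\qquad\frac{p_m(m-w)}{p_m(w)}\to y^{2\alpha}.$$
We also have $x^{-1-\alpha}(1-x)^{\alpha-1}dx=y^{-1-\alpha}dy$, and for $b>\alpha$,
$$\int_0^\infty y^{-1-\alpha}\ln(1+y^b)\,dy=\frac{\pi}{\alpha\sin(\pi\alpha/b)} .$$
Consequently,
$$\liminf_{m\to\infty} m^\alpha\sum_wp_m(w)\ln\Big(1+\frac{p_m(m-w)}{p_m(w)}\Big)\ge\frac{c\pi}{\alpha},$$
$$\lim_{m\to\infty} m^\alpha\sum_wp_m(w)\ln\frac m{m-w}=\frac{c\pi}{\alpha\sin\pi\alpha}.$$
The first statement is Fatou's lemma. In the second, the Riemann summands are uniformly $O(x^{-\alpha})$ near $0$ and $O\big((1-x)^{\alpha-1}\ln\frac1{1-x}\big)$ near $1$. These bounds are monotone and integrable, which justifies the limit.

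Since $\sin\pi\alpha>0.74$, there is an $m_0$ such that for $m>m_0$ the first sum is at least $0.74$ times the second. Induction in (6) now gives
$$H_m\ge0.74\ln(m/m_0)\qquad\text{for all }m,$$
the cases $m\le m_0$ being trivial.

For $\kappa\le m\le2\kappa$, Fano's inequality for lists gives
$$H_m\le\ln2+\alpha\ln\kappa+\mathsf P_m[J\notin X(T)]\ln m .$$
Hence $\mathsf P_m[J\notin X(T)]\ge1/200$ when $\kappa$ is large.

**Growing the path.** Start from a single node, $T_0=\{j_0\}$. At step $t$, draw $w$ from $\nu$ and an unmarked tree from $\mathsf P_w$. Attach that tree on a uniformly chosen side of $j_t$, and put a new leaf $j_{t+1}$ on the other side. Call the result $T_{t+1}$.

For every marked tree $(T,j)$ with $m$ leaves,
$$\Pr[(T_t,j_t)=(T,j)\text{ for some }t]=U(m)\,\mathsf P_m(T,j).$$
This follows by induction on $m$: condition on the first step and use $\nu(w)U(m-w)=U(m)p_m(w)$.

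The expected number of times $t$ at which $T_t$ is medium and $j_t\notin X(T_t)$ is therefore at least
$$\frac1{200}\sum_{m=\kappa}^{2\kappa}U(m)=\Omega(\kappa^\alpha).$$
Fix an outcome with at least this many such times, and let $T^*=T_{t^*}$ be its last medium tree. Since $T^*|_{j_t}=T_t$ for $t\le t^*$, the path $j_0,\dots,j_{t^*}$ has the required property. ∎

## Appendix C. Proof of Proposition 2

The mechanism uses two reserves, in the spirit of the shifted reserves of [7]. Put $\lambda=2^{-1/\rho}$. Let $f$ be the highest bidder in $e_s$, let $Y$ be her bid, and set $\tau=\max\{\lambda,Y\}$. Scan the buyers outside $e_s$ in the list order of $G^f$. The first one bidding above $\tau$ wins. If there is none, $f$ wins provided $Y\ge1/2$.

A buyer outside $e_s$ cannot affect $f$, $\tau$ or the list before her. A member of $e_s$ wins only as $f$. In that case her invitations are ignored, and raising her bid only raises $\tau$. The rule is therefore monotone, and Lemma 1 applies.

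Let $\ell=n-\rho$. If $\ell=0$, the mechanism is Myerson's auction, so assume $\ell\ge1$ and hence $n\ge3$. Given $\tau$, a winner outside $e_s$ has valuation uniform on $[\tau,1]$ and expected virtual value $\tau$. If $G^f$ has $x$ buyers outside $e_s$, the expected virtual surplus is thus
$$R(x)=\mathbb E\big[\tau-\tau^x(\tau-\psi(Y)^+)\big].$$
This function is concave and nondecreasing, and $R(0)=\mathrm{OPT}(\rho)\ge\frac{\rho-1}{\rho+1}$.

The identity of $f$ is uniform on $e_s$ and independent of $Y$. The sets $d_i$ for $i\in e_s$ are disjoint, so the average of $x$ is at least $(1-1/\rho)\ell$. Concavity on $[0,\ell]$ gives
$$\mathrm{Rev}\ge\frac1\rho R(0)+\Big(1-\frac1\rho\Big)R(\ell). \tag{7}$$

Using $\psi(Y)^+\ge2Y-1$ and integrating,
$$R(\ell)\ge1-\frac{1-\lambda/2}{\rho+1}-Z,$$
where
$$Z=\lambda^{n+1}\Big(\frac1\lambda-1+\frac2{\rho+1}\Big)+\rho\int_\lambda^1y^{n-1}(1-y)\,dy .$$
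For $0<y<1$ we have $(n+1)y^{n+1}\le\frac1{e\ln(1/y)}\le\frac1{e(1-y)}$. For $\rho\ge2$ we have $\rho(1/\lambda-1)<0.83$. Hence
$$(n+1)Z\le\frac{2.83}{e\ln2}+\frac{0.83}{e}<\frac{15}8\le2-2^{-n}.$$
By (1), $R(\ell)\ge\mathrm{OPT}(n)-\frac{1-\lambda/2}{\rho+1}$. Substituting in (7),
$$\mathrm{Rev}\ge\Big(1-\frac1\rho\Big)\mathrm{OPT}(n)+\frac{\lambda(\rho-1)}{2\rho(\rho+1)} .$$
The proposition follows because $\mathrm{OPT}(n)\le1$. ∎
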